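# The Minimax Regret of KL-Regularized Bandits with an Arbitrary Reward Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL regularization of strength $\eta^{-1}$ lowers the regret of a $K$-armed bandit to $\tilde\Theta(\min\{\eta K,\sqrt{KT}\})$. For general reward classes, the known fast rates either multiply an eluder dimension by a metric entropy or grow exponentially in $\eta$, and none is matched class by class. We determine the minimax regret for *every* reward class on a finite action set and *every* $\eta\ge1$, against adaptive adversaries and for the worst reference policy. The bounds match up to logarithmic factors in value and scale, and an additive $\min\{\eta,\sqrt T\}$. The answer depends on two dimensions of the convex hull of the class: the fat-shattering dimension at scales below $1/\eta$, and a star number at scales above $1/\eta$. For convex classes it is also the answer for stochastic rewards. The regret can jump by a power of $T$ while $\eta$ changes by a logarithmic factor. For adversarial multi-armed bandits, we further show that the optimal expected regret has order $\eta K\log T$, while high confidence costs nearly a second factor of $\log T$.

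## 1 Introduction

The objective $J_r(\pi)=\mathbb E_\pi r-\eta^{-1}\mathsf{KL}(\pi\|\rho)$, with reward $r$ and reference policy $\rho$, is standard in language model fine-tuning and entropy-regularized reinforcement learning (RL). Its curvature permits faster learning than the reward alone (Tiapkin et al., 2023; Zhao et al., 2025a).

Ji et al. (2026) asked for the exact regret of online learning under this objective. They answered the question, up to logarithms, for stochastic multi-armed bandits (MABs). In applications the actions are far too numerous for a bound linear in $K$, so the learner must rely on a reward class $\mathcal R$. Zhao et al. (2025b) obtain regret $\tilde O(\eta d_{\mathcal R}\log N_{\mathcal R})$, where $d_{\mathcal R}$ is the eluder dimension and $N_{\mathcal R}$ the covering number. Wang et al. (2026) replace $d_{\mathcal R}$ by $e^{2\eta}$. The first bound is loose by a factor of $K$ for MABs, and the second is vacuous once $\eta\ge\log T$. This raises the following question.

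<p align="center"><i>Which properties of a reward class determine its KL-regularized regret?</i></p>

Let $\mathrm{fat}$ and $\mathfrak s$ be the fat-shattering dimension and the star number of the convex hull of $\mathcal R$ (Section 3). Define an estimation cost and an exploration cost by
$$\mathsf{Est}(\eta)=\eta\sup_{0<\epsilon\le1/\eta}\min\{\mathrm{fat}(\epsilon),T\epsilon^2\},\qquad \mathsf{Expl}(\theta)=\sup_{\Delta\ge\theta}\frac{\min\{\mathfrak s(\Delta),T\Delta^2\}}{\Delta}.$$
Our contributions are as follows.

- We give an algorithm with regret $\tilde O\big(\mathsf{Est}(\eta)+\mathsf{Expl}(\frac1{16\eta})+\eta\wedge\sqrt T\big)$ for every class and reference policy. The bound holds with high probability against adaptive adversaries.
- We show that, for every class, some reference policy forces regret $\Omega\big(\mathsf{Est}(\eta)+\mathsf{Expl}(\frac{8\log T}\eta)\big)-\eta\wedge\sqrt T$. The two bounds form our main result, Theorem 5.3.
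- Ji et al. conjectured that the second logarithm in their $\eta K\log^2T$ bound comes from the high-probability requirement. We prove that, for adversarial rewards, this logarithm disappears in expectation and is nearly unavoidable at confidence $1-1/T$.

| Work | Setting | Regret | Matching lower bound? |
|---|---|---|---|
| Zhao et al. (2025b) | stochastic, contextual, general class | $\tilde O(\eta d_{\mathcal R}\log N_{\mathcal R})$ | not class by class |
| Wang et al. (2026) | stochastic, contextual, general class | $\tilde O(\eta e^{2\eta}\log N_{\mathcal R})$ | not class by class |
| Ji et al. (2026) | stochastic MAB | $\tilde O(\eta K\wedge\sqrt{KT})$ | yes |
| **This work** | adversarial, any class; stochastic, any convex class | $\tilde O(\mathsf{Est}+\mathsf{Expl}+\eta\wedge\sqrt T)$ | for each class (Theorem 5.3) |

**Notation.** We write $\wedge$ for minimum and $x_+=\max\{x,0\}$, and apply both coordinatewise. For a policy $p$, let $\langle u,v\rangle_p=\sum_ap(a)u(a)v(a)$ and $\|u\|_p^2=\langle u,u\rangle_p$. Let $\kappa(x,y)=x\log(x/y)-x+y\ge0$, and extend the KL divergence to nonnegative vectors by $\mathsf{KL}(u\|v)=\sum_a\kappa(u(a),v(a))$. The letters $c,C$ denote universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$.

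## 2 Related Work

**Learning with KL regularization.** Fontaine et al. (2019) prove fast rates for regularized contextual bandits under smoothness assumptions. Wang and Zhang (2026) give an MAB lower bound valid for all $\eta$. Nishikawa and Suzuki (2026) obtain minimax rates for a particular hierarchical reward class. Fiegel et al. (2025) prove a $1/t$ rate for regularized EXP3 in matrix games. We know of no earlier two-sided bound for arbitrary classes.

**Complexity measures for structured bandits.** The star number is due to Hanneke and Yang (2015). Foster et al. (2020) introduce a scale-sensitive version and use it to bound disagreement coefficients. Our definition and Lemma A.2 are variants of theirs. Foster et al. (2021) relate the star number to unregularized regret. Foster et al. (2022) and Hanneke and Wang (2026) show that the convex hull governs unregularized adversarial bandits. These results do not cover the regularized rates below $\sqrt T$.

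**Techniques.** We use defensive forecasting (Vovk et al., 2005), minimax linear estimation (Donoho, 1994), and a variance bonus in the spirit of EXP3.P (Auer et al., 2002). Negative regret from running extremes of the policy appears in Agarwal et al. (2017) and Lee et al. (2020). Our version was suggested by the pathwise Doob inequalities of Acciaio et al. (2013).

## 3 Problem Setup

Let $\mathcal A$ be a set of $K$ actions, let $\mathcal R\subseteq[0,1]^{\mathcal A}$ be nonempty and closed, and let $\mathcal G=\mathrm{conv}(\mathcal R)$. Throughout, $\eta\ge1$ and $T\ge8$. The learner knows $\mathcal R,\eta,T$ and the reference policy $\rho$.

In round $t$, the learner chooses a policy $\pi_t$ on the support of $\rho$. The adversary, knowing $\pi_t$ and the past, chooses $r_t\in\mathcal R$. The learner draws $a_t\sim\pi_t$ and observes only a noisy reward $y_t\in[-\frac12,\frac32]$, with $\mathbb E[y_t\mid\mathcal F_{t-1},a_t]=r_t(a_t)$. Here $\mathcal F_{t-1}$ contains everything that precedes the draw of $a_t$. The regret and the minimax regret are
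$$\mathrm{Regret}(T)=\max_\pi\sum_{t=1}^T\big[J_{r_t}(\pi)-J_{r_t}(\pi_t)\big],\qquad \mathfrak M=\sup_\rho\ \inf_{\text{learner}}\ \sup_{\text{adversary, noise}}\mathbb E\,\mathrm{Regret}(T).$$
The *stochastic* setting is the case $r_t\equiv r$. The maximizer of $J_g$ is $\pi^*_g\propto\rho e^{\eta g}$, and
$$J_g(\pi_g^*)-J_g(\pi)=\eta^{-1}\mathsf{KL}(\pi\|\pi_g^*).\tag{1}$$

**Definition 3.1.** The *fat-shattering dimension* $\mathrm{fat}(\epsilon)$ is the largest $N$ for which there are distinct actions $a_1,\dots,a_N$ and levels $z(a_i)$ with this property: for each $\sigma\in\{\pm1\}^N$, some $g\in\mathcal G$ satisfies $\sigma_i(g(a_i)-z(a_i))\ge\epsilon$ for all $i$.

**Definition 3.2.** The *star number* $\mathfrak s(\Delta)$ is the largest $N$ for which there are distinct actions $a_1,\dots,a_N$ and $g_0,\dots,g_N\in\mathcal G$ such that, for all $i\in[N]$,
$$(g_i-g_0)(a_i)=\Delta,\qquad\sum_{j\ne i}(g_i-g_0)(a_j)^2\le\Delta^2/4 .$$

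Since $\mathcal G$ is convex, $\mathfrak s$ is nonincreasing and $\mathrm{fat}\le\mathfrak s$ (Lemma D.2).

## 4 Algorithm and Regret Analysis

In this section we delete the actions outside the support of $\rho$. This increases neither dimension.

### 4.1 Algorithm Description

The algorithm plays a near-Gibbs policy for a forecast $\bar r_t\in\mathcal G$ plus a bonus $b_t$. No forecast can be accurate against an adversary, so $\bar r_t$ is only required to pass a family of betting tests.

The parameters are $\delta\in(0,1)$, $\epsilon>0$ and $\Delta\in(0,1]$. Let $\mathcal C$ be a smallest sup-norm $\epsilon$-cover of $\mathcal G$, of size $N_\epsilon$. Set
$$\ell_0=2\log(4N_\epsilon/\delta),\qquad\ell=2\log(4K^2T^2/\delta),\qquad\lambda_t=\ell/(\Delta t).$$

**Bonus.** Given a full-support policy $\pi_t$ and a forecast $\bar r_t$, define
$$\beta_t(a)=\min_{\|w\|_\infty\le1/(4\lambda_t)}\ \max_{h\in\mathcal G-\bar r_t}\Big\{h(a)-\langle w,h\rangle_{\pi_t}+4\lambda_t\|w\|_{\pi_t}^2\Big\},\qquad b_t=(\beta_t-\Delta)_+.\tag{2}$$
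The minimizer $w_{t,a}$ is unique by strict convexity. Taking $h=0$ and $w=0$ shows that $0\le\beta_t\le1$.

**Tests.** Each test $k$ has a weight $\mu_k$ and bets $u_t^k:\mathcal A\to[-\frac14,\frac14]$. There are two kinds.

- For each $g\in\mathcal C$, with $q=\pi_g^*$, the *near test* has weight $1/(2N_\epsilon)$ and bets
$$u_t=\frac\Delta4\cdot\frac{q\wedge2\pi_t-\pi_t}{\pi_t}.$$
- For each $s\in[T]$, $a\in\mathcal A$ and $x\in\{\frac1{KT},\frac2{KT},\dots,1\}$, the *far test* has weight $1/(2K^2T^2)$ and bets
$$u_t=\mathbf 1\{t\ge s\}\,\lambda_t\big(1-2\pi_t(a)/x\big)_+\,w_{t,a}.$$

The wealth of test $k$ is $W_t^k=\prod_{i\le t}\big[1+u_i^k(a_i)(y_i-\bar r_i(a_i))\big]$. We also keep the running minima $m_{s,t}=\pi_s\wedge\dots\wedge\pi_t$.

> **Algorithm 1 (Defensive KL-UCB).** For $t=1,\dots,T$:
>
> 1. Find a full-support policy $\pi_t$ and a forecast $\bar r_t\in\mathcal G$ such that
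> $$\pi_t=\arg\max_\pi\Big\{\eta J_{\bar r_t+b_t}(\pi)-\tfrac34\sum_{s<t}\mathsf{KL}(\pi\wedge m_{s,t-1}\,\|\,m_{s,t-1})\Big\},\tag{3}$$
> $$\sum_k\mu_kW_{t-1}^k\langle u_t^k,g-\bar r_t\rangle_{\pi_t}\le0\quad\text{for all }g\in\mathcal G.\tag{4}$$
> 2. Play $a_t\sim\pi_t$, observe $y_t$, and update the wealths and running minima.

The bonus and the bets depend on $(\pi_t,\bar r_t)$, so Step 1 is a fixed-point problem. We do not claim that it can be solved efficiently.

**Lemma 4.1.** Conditions (3) and (4) always have a common solution.

### 4.2 Theoretical Guarantee

**Theorem 4.2.** Against any adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le1+T\min\Big\{2\epsilon,\frac{\eta\epsilon^2}2\Big\}+\frac{4\ell_0}\Delta+\frac{\ell\log(eT)}\Delta\,V+3T\Delta\,\mathbf 1\Big\{\Delta>\frac1{16\eta}\Big\},$$
where $V=80\int_\Delta^1\mathfrak s(x)\,dx/x$. If $\mathcal R$ lies in a linear space of dimension $d$, one may take $V=5d$. Moreover, $\mathrm{Regret}(T)\le3T$ surely.

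**Corollary 4.3.** Let $\Phi=\mathsf{Est}(\eta)+\mathsf{Expl}(\frac1{16\eta})+\eta\wedge\sqrt T$. For every $\rho$ and $\delta$, some learner has regret at most $C\Phi\log^2(KT)\log(KT/\delta)$ with probability at least $1-\delta$, and at most $3T$ surely.

### 4.3 Proof Sketch of Theorem 4.2

Fix a comparator $q$ from the cover and let $h_t=r_t-\bar r_t$. Rule (3) leaves us to bound $\sum_t\langle q-\pi_t,h_t-b_t\rangle$. It also supplies the negative terms $-\mathsf{KL}(q\|\pi_t)/(4\eta)$ and $-3\mathsf{KL}(q\|m_{t,T})/(4\eta)$. We split
$$q-\pi_t=\underbrace{(q\wedge2\pi_t-\pi_t)}_{\text{near}}+\underbrace{(q-2\pi_t)_+}_{\text{far}}.\tag{5}$$

**The near part (estimation).** Its importance weights are bounded, and its variance is $O(\mathsf{KL}(q\|\pi_t))$. The first negative term absorbs this variance. A union bound over the cover then costs $\eta\log N_\epsilon$ once.

**The far part (exploration).** Here the learner must extrapolate through the class. A union bound over the cover would multiply the exploration cost by $\log N_\epsilon$. We avoid this because the far part at action $a$ depends on $q$ only through the single number $q(a)$.

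Each far test loses a little whenever $\pi_t(a)$ falls below $q(a)/2$ after its starting time, however briefly. The running-minimum term pays for this loss. It also absorbs extrapolation errors below $\Delta\asymp1/\eta$, which is why only stars above that scale matter. Appendix A gives the full proof.

## 5 Lower Bounds

Both costs are necessary for every class.

**Theorem 5.1 (Estimation).** If $\epsilon\le1/\eta$ and $\mathrm{fat}(\epsilon)\ge2$, then $\mathfrak M\ge\frac\eta{528}\min\{\mathrm{fat}(\epsilon),T\epsilon^2\}$.

**Theorem 5.2 (Exploration).** If $\Delta\ge8\log T/\eta$ and $\mathfrak s(\Delta)\ge8$, then $\mathfrak M\ge\frac1{256\Delta}\min\{\mathfrak s(\Delta),T\Delta^2\}$.

Together with Corollary 4.3, these give the characterization.

**Theorem 5.3 (Main theorem).** For every class $\mathcal R$, every $\eta\ge1$ and every $T\ge8$,
$$c\Big[\mathsf{Est}(\eta)+\mathsf{Expl}\Big(\frac{8\log T}\eta\Big)\Big]-\eta\wedge\sqrt T\ \le\ \mathfrak M\ \le\ C\log^3(KT)\Big[\mathsf{Est}(\eta)+\mathsf{Expl}\Big(\frac1{16\eta}\Big)+\eta\wedge\sqrt T\Big].$$
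If $\mathcal R$ is convex, the same bounds hold for the minimax regret in the stochastic setting.

**Remark 5.4.** The two sides evaluate $\mathsf{Expl}$ at scales that differ by a factor $128\log T$. Suppose $1+\mathfrak s(\Delta/2)\le D(1+\mathfrak s(\Delta))$ for all $\Delta$, with $D$ constant. Then this change of scale costs only a polylogarithmic factor, apart from the additive term. If $\mathfrak s$ jumps, the theorem locates the resulting transition in $\eta$ to within a factor $O(\log T)$.

Informally, let $\epsilon_T$ and $\Delta_T$ solve $\mathrm{fat}(\epsilon)\approx T\epsilon^2$ and $\mathfrak s(\Delta)\approx T\Delta^2$. Under high regularization, $\eta\ll1/\Delta_T$, the regret is about $\eta\,[T\epsilon_T^2+\mathfrak s(1/\eta)]$. Under low regularization, $\eta\gg1/\Delta_T$, it is about $T\Delta_T$. For MABs both dimensions equal $K$, so the two costs cannot be told apart.

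## 6 Proof Overview of Hardness Results

A shattered set or a star may be centered at a function $z$ that varies greatly across actions. We choose $\rho\propto e^{-\eta z}$ on the relevant actions. This cancels the center in the objective and rules out informative actions elsewhere. Two-valued noise lets an adversary imitate any $g\in\mathcal G$ by independent draws from $\mathcal R$.

**Theorem 5.1.** Below scale $1/\eta$, the optimal policy stays spread over all the shattered actions. As Ji et al. observed for MABs, a hard family must then perturb many actions at once. Fat-shattering supplies exactly such a family, and Assouad's method applies.

**Theorem 5.2.** Above scale $\log T/\eta$, raising a single action outweighs the entropy of all the others. A star lets the adversary raise any one action while barely changing the rest, so the learner must search. Appendix B gives both proofs.

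## 7 Examples and Logarithmic Factors

### 7.1 Examples

The following classes are convex, so their rates hold for both stochastic and adversarial rewards. Appendix C.1 computes the dimensions.

| Class | $\mathfrak M$, up to logarithms |
|---|---|
| $[0,1]^K$, with $8\le K\le T$ | $\eta K\wedge\sqrt{KT}$ |
| 1-Lipschitz functions on $\{\frac1T,\dots,1\}^d$, with $d$ fixed | $\eta T^{\frac d{d+2}}\wedge T^{\frac{d+1}{d+2}}$ |
| nondecreasing functions on $K=T$ points | $\eta T^{1/3}\wedge T^{2/3}$ |
| $\{r\ge0:\sum_ar(a)\le T^{-1/4}\}$, with $K=T$ | $\eta T^{1/6}$ if $\eta<T^{1/4}/16$; $\ T^{3/4}$ if $\eta\ge8T^{1/4}\log T$ |

The monotone class has eluder dimension $K=T$, so the eluder bound is vacuous for it. For the last class, the regret jumps from $T^{5/12}$ to $T^{3/4}$ within a logarithmic window of $\eta$.

### 7.2 The Second Logarithm

For MABs, Theorem 4.2 with $V=5K$, $\epsilon=T^{-1/2}$ and $\Delta=1/(16\eta)$ gives regret $O(\eta K\log T\log(KT/\delta))$. The next two results concern the last factor.

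**Theorem 7.1.** Suppose $\mathcal R$ lies in a linear space of dimension $d\ge1$. For every $\rho$, there is an algorithm, polynomial in $K$ and $d$ per round, with $\mathbb E\,\mathrm{Regret}(T)\le C\eta d\log T$ against adaptive adversaries. Boundedness of $y_t$ may be weakened to $\mathbb E[y_t^2\mid\mathcal F_{t-1},a_t]\le3$.

This covers standard Gaussian noise. For $\eta\ge3$ and $T\ge(\eta^2K)^2$, it therefore matches the stochastic MAB lower bound $\Omega(\eta K\log(T/(\eta^2K)))$ of Ji et al. up to a constant.

**Theorem 7.2.** Let $\mathcal R=[0,1]^K$, let $\rho$ be uniform, and let $T$ exceed a universal constant. Suppose $\eta\ge2\log T$, $K\ge2$ and $\log(1/\delta)\ge6$, and that all three are at most $T^{1/20}$. For every learner there is a fixed reward sequence on which, with probability greater than $\delta$,
$$\mathrm{Regret}(T)>2^{-14}\,\frac{\eta K\log T\,\log(1/\delta)}{\log(K\log(eT))}.$$

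## 8 Conclusion and Future Work

The regularization sets a scale $1/\eta$. Below it the learner pays for estimation, measured by the fat-shattering dimension. Above it the learner pays for exploration, measured by the star number.

Our characterization concerns the worst reference policy and loses powers of $\log(KT)$. It does not address a fixed reference policy, contexts with an unknown distribution, or stochastic rewards from a nonconvex class, where only our upper bound applies. An efficient version of Algorithm 1 is also open.

## Appendix A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

For $f\in[0,2]^{\mathcal A}$, let $P(f)$ be the maximizer in (3) with $f$ in place of $\bar r_t+b_t$. The map $x\mapsto\kappa(x\wedge m,m)$ is convex and nonincreasing. Hence the objective is strictly concave, and $P$ is continuous by Berge's maximum theorem.

The objective has slope $+\infty$ at a zero coordinate, so $P(f)$ has full support. By compactness, $P$ takes values in the set $\Pi_\gamma$ of policies with all coordinates at least $\gamma$, for some $\gamma>0$.

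By Berge's theorem again, the bonus $b$ and the bets $u^k$ are continuous functions of $(p,g)\in\Pi_\gamma\times\mathcal G$. Let $z(a)=\sum_k\mu_kW_{t-1}^kp(a)u^k(a)$. Brouwer's theorem gives a fixed point of
$$(p,g)\mapsto\big(P(g+b),\ \mathrm{Proj}_{\mathcal G}(g+z)\big),$$
where the projection is Euclidean. The first component gives (3). The second gives $\langle z,g'-g\rangle\le0$ for all $g'\in\mathcal G$, which is (4). For measurability, the algorithm takes the lexicographically first solution. ∎

### A.2 Three Lemmas

Recall that $h_t=r_t-\bar r_t\in\mathcal G-\bar r_t$.

**Lemma A.1 (Tests).** With probability at least $1-\delta$, every test $k$ satisfies
$$S_T^k:=\sum_{t\le T}\big(\langle u_t^k,h_t\rangle_{\pi_t}-4\|u_t^k\|_{\pi_t}^2\big)\le2\log\frac2{\mu_k\delta}.$$
The right side equals $\ell_0$ for near tests and $\ell$ for far tests.

*Proof.* Let $X=u_t^k(a_t)(y_t-\bar r_t(a_t))$, so that $|X|\le3/8$. Conditionally on $\mathcal F_{t-1}$, we have $\mathbb EX=\langle u_t^k,h_t\rangle_{\pi_t}$ and $\mathbb EX^2\le\frac94\|u_t^k\|^2_{\pi_t}$. By (4) with $g=r_t$, the mixture $\sum_k\mu_kW_t^k$ is a supermartingale.

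Also $1/(1+X)\le1-X+\frac85X^2$, so
$$\mathbb E\frac1{1+X}\le\exp\big(-\langle u_t^k,h_t\rangle_{\pi_t}+4\|u_t^k\|_{\pi_t}^2\big).$$
Thus $\sum_k\mu_ke^{S_t^k}/W_t^k$ is a supermartingale too. Both mixtures are nonnegative and start at 1. By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at time $T$. Multiplying their $k$-th terms gives $\mu_k^2e^{S_T^k}\le4/\delta^2$. ∎

**Lemma A.2 (Bonus).** With either choice of $V$ in Theorem 4.2, $\langle\pi_t,b_t\rangle\le\lambda_tV$.

*Proof.* Drop the index $t$, and write $p=\pi_t$ and $\mathcal H=\mathcal G-\bar r_t$. The set $\mathcal H\subseteq[-1,1]^{\mathcal A}$ is compact and convex, and contains $0$.

Clipping any $w\in\mathbb R^{\mathcal A}$ at $\pm1/(4\lambda)$ changes each coordinate by at most $\lambda w^2$ and does not increase $\|w\|_p$. Together with the minimax theorem, this gives
$$\beta(a)\le\inf_{w}\max_{h\in\mathcal H}\big\{h(a)-\langle w,h\rangle_p+5\lambda\|w\|_p^2\big\}=\max_{h\in\mathcal H}\Big\{h(a)-\frac{\|h\|_p^2}{20\lambda}\Big\}.\tag{6}$$

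Fix $x>0$, let $B=\{a:\beta(a)>x\}$, and suppose $B\neq\emptyset$. For $a\in B$, (6) gives $h\in\mathcal H$ with $\|h\|_p^2<20\lambda(h(a)-x)$. Then $h^a=xh/h(a)$ belongs to $\mathcal H$ and satisfies
$$h^a(a)=x,\qquad\|h^a\|_p^2\le20\lambda x^2\,\frac{h(a)-x}{h(a)^2}\le5\lambda x.$$
Draw $N=\lceil p(B)x/(40\lambda)\rceil$ actions $a_1,\dots,a_N$ independently from $p(\cdot\mid B)$, and let $Z_i=\sum_{j\ne i}h^{a_i}(a_j)^2$. Then
$$\mathbb EZ_i\le(N-1)\,5\lambda x/p(B)\le x^2/8.$$
By Markov's inequality, some draw has at least $N/2$ indices with $Z_i\le x^2/4$. Their actions are distinct, since a repeated action gives $Z_i\ge x^2$. They therefore form a star at scale $x$ with center $\bar r_t$.

Hence $p(\beta>x)\le80\lambda\,\mathfrak s(x)/x$. Integrating over $x\in[\Delta,1]$ proves the first case.

In the linear case, let $\phi_1,\dots,\phi_d$ be a basis of the space that is orthonormal for $\langle\cdot,\cdot\rangle_p$. Then $h(a)^2\le\|h\|_p^2\sum_i\phi_i(a)^2$, so (6) gives $\beta(a)\le5\lambda\sum_i\phi_i(a)^2$. The $p$-average of this bound is $5\lambda d$. ∎

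**Lemma A.3 (Negative regret).** For every policy $q$,
$$\sum_t\big[J_{\bar r_t+b_t}(q)-J_{\bar r_t+b_t}(\pi_t)\big]\le-\frac1{4\eta}\sum_t\big[\mathsf{KL}(q\|\pi_t)+3\mathsf{KL}(q\|m_{t,T})\big].$$

*Proof.* For $s<t$, let $L_{s,t}=\log(m_{s,t-1}/m_{s,t})$. The first-order condition for (3) is
$$\Big\langle q-\pi_t,\ \eta(\bar r_t+b_t)-\log\frac{\pi_t}\rho+\frac34\sum_{s<t}L_{s,t}\Big\rangle\le0.$$
Moreover,
$$\mathsf{KL}(q\|\rho)-\mathsf{KL}(\pi_t\|\rho)=\langle q-\pi_t,\log(\pi_t/\rho)\rangle+\mathsf{KL}(q\|\pi_t).$$
At a coordinate where $L_{s,t}\ne0$, we have $m_{s,t}=\pi_t$, and hence $\pi_tL_{s,t}\le m_{s,t-1}-m_{s,t}$. It follows that
$$\mathsf{KL}(q\|m_{s,t})-\mathsf{KL}(q\|m_{s,t-1})\le\langle q-\pi_t,L_{s,t}\rangle.$$
Combining the three displays gives
$$\eta\big[J_{\bar r_t+b_t}(q)-J_{\bar r_t+b_t}(\pi_t)\big]\le-\mathsf{KL}(q\|\pi_t)-\frac34\sum_{s<t}\big[\mathsf{KL}(q\|m_{s,t})-\mathsf{KL}(q\|m_{s,t-1})\big].$$
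Sum over $t$. For each $s$, the last bracket telescopes to $\mathsf{KL}(q\|m_{s,T})-\mathsf{KL}(q\|\pi_s)$. ∎

### A.3 Proof of Theorem 4.2

Let $\mathrm{Reg}(q)=\sum_t[J_{r_t}(q)-J_{r_t}(\pi_t)]$. By Lemma A.3, every policy $q$ satisfies
$$\mathrm{Reg}(q)\le\sum_t\langle q-\pi_t,h_t-b_t\rangle-\frac1{4\eta}\sum_t\big[\mathsf{KL}(q\|\pi_t)+3\mathsf{KL}(q\|m_{t,T})\big].\tag{7}$$
Since $h_t-b_t$ takes values in $[-2,1]$, the regret is at most $3T$.

From now on we work on the event of Lemma A.1. It covers all tests, so we may select tests after seeing the whole run.

**Step 1: reduction to the cover.** Let $r=T^{-1}\sum_tr_t\in\mathcal G$. Choose $g\in\mathcal C$ within $\epsilon$ of $r$, and let $q=\pi_g^*$. By (1) and Pinsker's inequality, every $\pi$ satisfies
$$J_r(\pi)-J_r(q)\le\epsilon\|\pi-q\|_1-\frac{\|\pi-q\|_1^2}{2\eta}\le\min\Big\{2\epsilon,\frac{\eta\epsilon^2}2\Big\}.$$
It remains to bound $\mathrm{Reg}(q)$. Let $v_t=q\wedge2\pi_t-\pi_t$, and define
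$$\mathrm{near}_t=\sum_a\frac{v_t(a)^2}{\pi_t(a)},\qquad\mathrm{far}_t=\sum_aq(a)\mathbf 1\{q(a)>2m_{t,T}(a)\}.$$
By $|v_t|\le\pi_t$ and Lemma D.1,
$$\mathrm{near}_t\le1\wedge4\mathsf{KL}(q\|\pi_t),\qquad\mathrm{far}_t\le1\wedge6\mathsf{KL}(q\|m_{t,T}).\tag{8}$$

**Step 2: the near part.** The near test for $g$ gives
$$\sum_t\langle v_t,h_t\rangle\le\Delta\sum_t\mathrm{near}_t+4\ell_0/\Delta.\tag{9}$$

**Step 3: the far part.** Fix $a$, and let $x$ be $q(a)$ rounded down to a multiple of $1/(KT)$. Suppose $x>0$, and let $\theta_t=(1-2\pi_t(a)/x)_+\in[0,1]$. By (2),
$$h_t(a)-\beta_t(a)\le\langle w_{t,a},h_t\rangle_{\pi_t}-4\lambda_t\|w_{t,a}\|_{\pi_t}^2.$$
Multiply by $\lambda_t\theta_t$ and use $\theta_t^2\le\theta_t$. The far test $(s,a,x)$ then gives
$$\sum_{t\ge s}\lambda_t\theta_t\big(h_t(a)-\beta_t(a)\big)\le\ell\cdot\mathbf 1\{x>2m_{s,T}(a)\}.$$
The indicator is valid because, when it vanishes, $\theta_t=0$ for all $t\ge s$.

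Sum over $s\in[T]$. Round $t$ is counted $t$ times, and $t\lambda_t=\ell/\Delta$. Multiplying by $x\Delta/\ell$ and using $x\le q(a)$, we obtain
$$\sum_t(x-2\pi_t(a))_+\big(h_t(a)-\beta_t(a)\big)\le\Delta\sum_sq(a)\mathbf 1\{q(a)>2m_{s,T}(a)\}.$$
This also holds when $x=0$. Since $\beta_t\le b_t+\Delta$ and $m_{t,T}\le\pi_t$,
$$(x-2\pi_t(a))_+\,\beta_t(a)\le q(a)b_t(a)+\Delta q(a)\mathbf 1\{q(a)>2m_{t,T}(a)\}.$$
Rounding costs at most $1/(KT)$ for each pair $(a,t)$. Summing over $a$ therefore yields
$$\sum_t\langle(q-2\pi_t)_+,h_t\rangle\le1+\sum_t\langle q,b_t\rangle+2\Delta\sum_t\mathrm{far}_t.\tag{10}$$

**Step 4: conclusion.** Insert (5), (9) and (10) into (7). The terms $\langle q,b_t\rangle$ cancel, leaving
$$\mathrm{Reg}(q)\le1+\frac{4\ell_0}\Delta+\sum_t\langle\pi_t,b_t\rangle+\sum_t\Big[\Delta(\mathrm{near}_t+2\,\mathrm{far}_t)-\frac{\mathsf{KL}(q\|\pi_t)+3\mathsf{KL}(q\|m_{t,T})}{4\eta}\Big].$$
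By (8), each bracket is at most $3\Delta$, and it is nonpositive if $\Delta\le1/(16\eta)$. By Lemma A.2, $\sum_t\langle\pi_t,b_t\rangle\le V\ell\log(eT)/\Delta$. ∎

### A.4 Proof of Corollary 4.3

Let $\theta=1/(16\eta)$. We use Lemma D.3 and the bound $V\le80\,\mathfrak s(\Delta)\log(1/\Delta)$.

**Case $\Phi<T\theta$.** Here $\eta\le\sqrt T$, since otherwise $\Phi\ge\sqrt T>T\theta$. Hence $\Phi\ge\eta$. Since $\min\{\mathfrak s(\theta)/\theta,T\theta\}\le\Phi$, we have $\mathfrak s(\theta)/\theta\le\Phi$.

Let $\epsilon_0=\sqrt{2\Phi/(\eta T)}$, which lies in $[T^{-1/2},1/\eta]$. Since $\eta T\epsilon_0^2>\Phi\ge\mathsf{Est}(\eta)$, we have $\eta\,\mathrm{fat}(\epsilon_0)\le\Phi$. Apply Theorem 4.2 with $\Delta=\theta$ and $\epsilon=4\epsilon_0$. The approximation term is at most $16\Phi$, the last term vanishes, and the others are $O(\Phi\log^2(KT)\log(KT/\delta))$.

**Case $\Phi\ge T\theta$.** Together with $\Phi\ge\eta\wedge\sqrt T$, this gives $\Phi\ge\sqrt T/4$. If $2\Phi>T$, always playing $\rho$ suffices, since its regret is at most $T$.

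Otherwise let $\Delta=2\Phi/T\in[\theta,1]$ and $\epsilon=4\Delta$. Since $T\Delta>\Phi\ge\mathsf{Expl}(\theta)$, we have $\mathrm{fat}(\Delta)/\Delta\le\mathfrak s(\Delta)/\Delta\le\Phi$. Also $1/\Delta\le2\sqrt T\le8\Phi$. Each term in Theorem 4.2 is again of the required order. ∎

## Appendix B Missing Proofs in Section 5

For $g\in\mathcal G$, the *environment $g$* draws each $r_t$ independently from a distribution on $\mathcal R$ with mean $g$. If $\mathcal R$ is convex, we take $r_t\equiv g$. The observation is $y_t\in\{-\frac12,\frac32\}$ with mean $r_t(a_t)$.

The learner thus sees $\frac32$ with probability $(g(a_t)+\frac12)/2\in[\frac14,\frac34]$. Bounding KL by $\chi^2$, one observation of action $a$ contributes at most
$$\tfrac43\,(g(a)-g'(a))^2\tag{11}$$
to the divergence between environments $g$ and $g'$. Since $r_t$ is independent of $\pi_t$,
$$\mathbb E\,\mathrm{Regret}(T)\ge\sum_t\mathbb E\big[J_g(\pi_g^*)-J_g(\pi_t)\big],\tag{12}$$
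and every summand is nonnegative.

### B.1 Proof of Theorem 5.1

Let $n=\lfloor\mathrm{fat}(\epsilon)/2\rfloor\ge\mathrm{fat}(\epsilon)/3$. Arrange $2n$ shattered actions in pairs $(a_i,a_i')$, and let $\rho\propto e^{-\eta z}$ on these actions. By Lemma D.2, for each $\sigma\in\{\pm1\}^n$ some $g_\sigma\in\mathcal G$ has $g_\sigma-z$ equal to $\sigma_i\epsilon$ at $a_i$ and $-\sigma_i\epsilon$ at $a_i'$. Its optimal policy $\pi^*_\sigma$ gives these actions the masses $e^{\pm\sigma_i\eta\epsilon}/(2n\cosh\eta\epsilon)$.

Let $L_i(\pi,\sigma_i)$ be the sum of $(\sqrt\pi-\sqrt{\pi^*_\sigma})^2$ over pair $i$. Then $\mathsf{KL}(\pi\|\pi^*_\sigma)\ge\sum_iL_i(\pi,\sigma_i)$. Since $\eta\epsilon\le1$,
$$L_i(\pi,+1)+L_i(\pi,-1)\ge\frac{(e^{\eta\epsilon/2}-e^{-\eta\epsilon/2})^2}{2n\cosh\eta\epsilon}\ge\frac{\eta^2\epsilon^2}{4n}.$$

Fix $t$ with $t-1\le n/(11\epsilon^2)$. Let $P_\sigma$ be the law of the learner's information when it chooses $\pi_t$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. By (11) and the chain rule,
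$$\frac1n\sum_i\mathsf{KL}(P_\sigma\|P_{\sigma^i})\le\frac{16\epsilon^2(t-1)}{3n}\le\frac12.$$
By the Pinsker and Jensen inequalities, the average of $\mathsf{TV}(P_\sigma,P_{\sigma^i})$ is at most $1/2$. Pairing $\sigma$ with $\sigma^i$ gives
$$2^{-n}\sum_\sigma\mathbb E_\sigma\mathsf{KL}(\pi_t\|\pi_\sigma^*)\ge\frac{\eta^2\epsilon^2}{8n}\sum_i2^{-n}\sum_\sigma\big(1-\mathsf{TV}(P_\sigma,P_{\sigma^i})\big)\ge\frac{\eta^2\epsilon^2}{16}.$$
There are at least $T\wedge\frac n{11\epsilon^2}$ such rounds, so (1) and (12) give the claim. ∎

### B.2 Proof of Theorem 5.2

Take a star of size $N=\mathfrak s(\Delta)\wedge T\ge8$, and let $h_i=g_i-g_0$. The column sums $\sum_{i\ne j}h_i(a_j)^2$ have average at most $\Delta^2/4$. So the set $S$ of indices $j$ whose column sum is at most $\Delta^2/2$ has size at least $N/2\ge4$.

Let $\rho\propto e^{-\eta g_0}$ on $\{a_j:j\in S\}$. Up to a constant, $J_{g_i}(\pi)=\langle\pi,h_i\rangle+H(\pi)/\eta$, where the entropy satisfies $0\le H(\pi)\le\log T$. Also $h_i(a_j)\le\Delta/2$ for $j\ne i$. For $i\in S$, comparison with the point mass at $a_i$ gives
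$$J_{g_i}(\pi_{g_i}^*)-J_{g_i}(\pi)\ge\tfrac\Delta2\big(1-\pi(a_i)\big)-\tfrac\Delta8.\tag{13}$$

Fix $t$ with $t-1\le N/(32\Delta^2)$. Let $P_i$ be the law, in environment $g_i$, of the learner's information when it chooses $\pi_t$. By (11) and the choice of $S$,
$$\frac1{|S|}\sum_{i\in S}\mathsf{KL}(P_0\|P_i)\le\frac43\cdot\frac{3\Delta^2}2\cdot\frac{t-1}{|S|}\le\frac18.$$
Pinsker's inequality now shows that the average of $\mathbb E_i\pi_t(a_i)$ over $i\in S$ is at most $1/|S|+1/4\le1/2$. By (13), the average regret in round $t$ is at least $\Delta/8$.

There are at least $T\wedge\frac N{32\Delta^2}$ such rounds. Finally, $\Delta\le1$ implies $N\wedge T\Delta^2=\mathfrak s(\Delta)\wedge T\Delta^2$. ∎

### B.3 Proof of Theorem 5.3

The upper bound is Corollary 4.3 with $\delta=1/T$. For the lower bound, note that $\mathfrak M\ge0$ by (12). Scales with $\mathrm{fat}(\epsilon)\le1$ contribute at most $\eta\wedge(T/\eta)\le\eta\wedge\sqrt T$ to $\mathsf{Est}(\eta)$. Scales with $\mathfrak s(\Delta)\le7$ contribute at most $\eta\wedge\sqrt{7T}$ to $\mathsf{Expl}(8\log T/\eta)$. Theorems 5.1 and 5.2 cover all other scales, so
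$$\mathsf{Est}(\eta)+\mathsf{Expl}(8\log T/\eta)\le784\,\mathfrak M+4(\eta\wedge\sqrt T).$$
If $\mathcal R$ is convex, every environment used above is stochastic. ∎

## Appendix C Missing Proofs in Section 7

### C.1 The Examples

- For $[0,1]^K$, both dimensions are at most $K$, with equality at scales up to $1/2$.
- For Lipschitz functions, $g_i-g_0$ is 2-Lipschitz and drops by at least $\Delta/2$ from $a_i$ to $a_j$. Stars are therefore $\Delta/4$-separated, and $\mathfrak s(\Delta)=O(\Delta^{-d})$. Disjoint bumps give $\mathrm{fat}(\epsilon)=\Omega(\epsilon^{-d})$ for $1/T\le\epsilon\le1/2$.
- For nondecreasing functions, $a_i<a_j$ in a star implies $g_0(a_j)\ge g_i(a_j)-\Delta/2\ge g_0(a_i)+\Delta/2$. Hence $\mathfrak s(\Delta)\le1+2/\Delta$. Staircases give $\mathrm{fat}(\epsilon)\ge K\wedge\lfloor1/(2\epsilon)\rfloor$.
- For the last class, let $\gamma=T^{-1/4}$. By Lemma D.2, $\mathrm{fat}(\epsilon)=K\wedge\lfloor\gamma/(2\epsilon)\rfloor$. Spikes centered at $g_0=0$ give $\mathfrak s(\Delta)=K\mathbf 1\{\Delta\le\gamma\}$.

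Substituting into Corollary 4.3 and Theorems 5.1 and 5.2, with $\mathrm{fat}\le\mathfrak s$, gives the table.

### C.2 Proof of Theorem 7.1

We use composite mirror descent (Duchi et al., 2010). Restrict to the support of $\rho$, and write $r_t(a)=\langle\phi(a),\vartheta_t\rangle$, where we may assume that the features span $\mathbb R^d$. In this proof only, let $1/\lambda_t=2+(t-1)/(2\eta)$. Start from $\pi_1=\rho$.

Let $\Sigma_t=\mathbb E_{\pi_t}\phi\phi^\top$ and $s_t(a)=\phi(a)^\top\Sigma_t^{-1}\phi(a)$, so that $\langle\pi_t,s_t\rangle=d$. Let $\gamma_t(a)$ be $\phi(a)^\top\Sigma_t^{-1}\phi(a_t)y_t$ clipped at $\pm1/\lambda_t$. Set $\hat r_t(a)=\gamma_t(a)+4\lambda_ts_t(a)$ if $8\lambda_ts_t(a)\le1$, and $\hat r_t(a)=1$ otherwise. With $\tilde\pi_t\propto\pi_te^{\lambda_t\hat r_t}$, the update is
$$\pi_{t+1}=\arg\min_\pi\big\{\lambda_t^{-1}\mathsf{KL}(\pi\|\tilde\pi_t)+\eta^{-1}\mathsf{KL}(\pi\|\rho)\big\},$$
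which is a normalized geometric mean of $\tilde\pi_t$ and $\rho$.

**Step 1: moments.** Condition on $\mathcal F_{t-1}$ and drop $t$ and $a$. The unclipped estimate has mean $r$ and second moment at most $3s$. Clipping moves its mean by at most $3\lambda s/4$. Using $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{\pm\lambda\gamma}\le\exp(\pm\lambda r+4\lambda^2s)$. Since $\lambda\le1/2$, both cases in the definition of $\hat r$ give
$$\mathbb Ee^{\lambda(r-\hat r)}\le1,\qquad\mathbb Ee^{\lambda\hat r}\le1+\lambda r+\lambda^2(8s+4).\tag{14}$$
Hence $Z_t=\lambda_t^{-1}\log\langle\pi_t,e^{\lambda_t\hat r_t}\rangle$ satisfies $\mathbb EZ_t\le\mathbb E\langle\pi_t,r_t\rangle+\lambda_t(8d+4)$.

**Step 2: regret on the estimates.** For every $q$,
$$\langle q,\hat r_t\rangle-Z_t=\lambda_t^{-1}\big[\mathsf{KL}(q\|\pi_t)-\mathsf{KL}(q\|\tilde\pi_t)\big].$$
The optimality of $\pi_{t+1}$ gives
$$\lambda_t^{-1}\mathsf{KL}(q\|\tilde\pi_t)+\eta^{-1}\mathsf{KL}(q\|\rho)\ge\eta^{-1}\mathsf{KL}(\pi_{t+1}\|\rho)+(\lambda_t^{-1}+\eta^{-1})\mathsf{KL}(q\|\pi_{t+1}).$$
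Summing over $t$ and using $\pi_1=\rho$,
$$\sum_t\big[J_{\hat r_t}(q)-Z_t+\eta^{-1}\mathsf{KL}(\pi_t\|\rho)\big]\le2\mathsf{KL}(q\|\rho)-\frac1{2\eta}\sum_{t=2}^T\mathsf{KL}(q\|\pi_t).\tag{15}$$

**Step 3: the random comparator.** Let $q$ be the best policy in hindsight, $q_t=\mathbb E[q\mid\mathcal F_t]$, and $U_t=\mathbb E\,\mathsf{KL}(q\|q_{t-1})$. The conditional mean minimizes the expected divergence, so $U_t\le\mathbb E\,\mathsf{KL}(q\|\pi_t)$. By the Donsker–Varadhan inequality with prior $q_{t-1}$, Jensen's inequality and (14),
$$\mathbb E\langle q,r_t-\hat r_t\rangle=\mathbb E\langle q_t,r_t-\hat r_t\rangle\le\lambda_t^{-1}\mathbb E\,\mathsf{KL}(q_t\|q_{t-1})=\lambda_t^{-1}(U_t-U_{t+1}).$$
The sum of these terms is at most $2U_1+\frac1{2\eta}\sum_{t=2}^TU_t$. Adding the expectation of (15) and using Step 1, we obtain
$$\mathbb E\,\mathrm{Regret}(T)\le4\,\mathbb E\,\mathsf{KL}(q\|\rho)+(8d+4)\sum_t\lambda_t.$$
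Finally, $\mathsf{KL}(q\|\rho)\le\eta$ because $q\le e^\eta\rho$, and $\sum_t\lambda_t\le\frac12+2\eta\log(1+T)$. ∎

### C.3 Proof of Theorem 7.2

Let $B$ be the claimed bound. Suppose that $\mathbb P(\mathrm{Regret}(T)>B)\le\delta$ on every fixed sequence, with the two-valued noise of Appendix B. Label the arms $0,\dots,n$, where $n=K-1$, and set
$$M=K\log(eT),\qquad\Lambda=\log M,\qquad x=2\log(8M^2)\le9\Lambda.$$
Let $t_j=2^j\lceil\sqrt T\rceil$. The epochs are the intervals $(t_{j-1},t_j]$ with $j\ge1$ and $t_j\le T$. For large $T$, their number $L$ is at least $\max\{36,\frac12\log T\}$.

Let $w_t=\eta B/(M^2\max\{t,t_0\})$. For large $T$, the assumptions give $e^{-\eta}\le w_t\le e^{-x}$ and $8\eta B\le t_0$. All rewards below therefore lie in $[0,1]$.

**Step 1: some arm is rarely played in some epoch.** The base sequence has $r_t(0)=1$ and $r_t(i)=1+\eta^{-1}\log w_t$ for $i\ge1$. Let $\psi_t(\pi)$ be $\eta$ times the advantage of $\pi$ over the point mass at arm $0$ in round $t$. Using $-\pi(0)\log\pi(0)\le1-\pi(0)$, for every $z\in\mathbb R$ we have
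$$\psi_t(\pi)\le\sum_{i\ge1}\pi(i)\Big(1-\log\frac{\pi(i)}{w_t}\Big)\le\sum_{i\ge1}\big(w_te^z-z\pi(i)\big).\tag{16}$$
Note that $n\sum_tw_t\le\eta B/M$. Taking $z=\Lambda$ gives
$$\eta\,\mathrm{Regret}(T)\ge\Lambda\sum_t\sum_{i\ge1}\pi_t(i)-\eta B.$$
So this double sum is at most $2\eta B/\Lambda$ with probability at least $1/2$.

Let $X_{ij}$ be the sum of $\pi_t(i)$ over epoch $j$, and let $X_0=4\eta B/(\Lambda nL)$. On the event just described, at least half of the pairs $(i,j)$ have $X_{ij}\le X_0$. Hence, for some fixed pair, the event $E=\{X_{ij}\le X_0\}$ has probability at least $1/4$.

**Step 2: raising that arm.** The alternative sequence adds $x/\eta$ to $r_t(i)$ during epoch $j$. After time $t_j$, it repeats the average of its first $t_j$ reward vectors. Its regret is therefore at least the regret of its first $t_j$ rounds.

We measure these rounds in the units of $\psi_t$. The geometric mean of the weights of arm $i$ is at least $w_{t_j}e^{x/2}=8\eta B/t_j$. The best policy thus earns at least $t_j\log(1+8\eta B/t_j)\ge4\eta B$. By (16) with $z=0$, on $E$ the learner earns at most $\eta B+xX_0\le2\eta B$. So $E$ forces regret at least $2B$, and $\mathbb P_{\rm alt}(E)\le\delta$.

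**Step 3: change of measure.** Consider the hybrid environment that raises arm $i$ in round $t$ of epoch $j$ only while $\sum_{t_{j-1}<s\le t}\pi_s(i)\le X_0$, and otherwise follows the base sequence. It gives $E$ the same probability as the alternative does. By (11),
$$\mathsf{KL}(\mathbb P_{\rm base}\|\mathbb P_{\rm hyb})\le\tfrac43X_0x^2/\eta^2\le1728\cdot2^{-14}\log(1/\delta)<\tfrac18\log(1/\delta).$$
Data processing through $E$ bounds the same divergence below by $\frac14\log(1/\delta)-\log2\ge\frac18\log(1/\delta)$. This is a contradiction. ∎

## Appendix D Auxiliary Lemmas

**Lemma D.1.** For $x\ge0$ and $y>0$, we have $(x\wedge2y-y)^2/y\le4\kappa(x,y)$ and $x\mathbf 1\{x>2y\}\le6\kappa(x,y)$.

*Proof.* The function $\kappa(\cdot,y)$ and its derivative vanish at $y$. Its second derivative is at least $1/(2y)$ on $(0,2y]$, and it increases beyond $y$. This gives the first claim. For $x>2y$, we have $\kappa(x,y)/x\ge\log2-\frac12>\frac16$. ∎

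**Lemma D.2.** If $N$ actions are $\epsilon$-shattered at levels $z$, then the restriction of $\mathcal G$ to them contains $z+[-\epsilon,\epsilon]^N$. Consequently, $\mathrm{fat}(\epsilon)\le\mathfrak s(\epsilon)$.

*Proof.* The restriction is compact and convex. If it missed a point of the cube, separation would give $v\in\mathbb R^N$ with $\langle v,g-z\rangle<\epsilon\|v\|_1$ for all $g\in\mathcal G$. The function realizing the signs of $v$ violates this. The center of the cube and the centers of its $N$ upper faces form a star. ∎

**Lemma D.3** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8)**.** For $\mathcal G\subseteq[0,1]^{\mathcal A}$ and $0<\epsilon\le1$, the sup-norm covering number satisfies $\log N_\epsilon\le C\,(1+\mathrm{fat}(\epsilon/4))\log^2(2K/\epsilon)$. For $\epsilon>1$, $N_\epsilon=1$.
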